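\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Mb}{\mathbb{M}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A $k^{3/2}$ Barrier for Information Criteria and Frobenius Block
Penalties in Multi-attribute Graph Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each node of a Gaussian graphical model carries $k$ attributes, the
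recovery guarantee of Kolar, Liu and Xing asks for a sample size of order at
least $k^2$. We determine how much two broad classes of penalties can improve
on this. The number of nodes is fixed, the precision matrix has eigenvalues in
$[1/4,4]$, and every edge has Frobenius norm at least $\theta$, where $\theta$
is below a small constant. The optimal sample size is then of order
$k/\theta^2$. We show that the best information criterion over all graphs on
four or more nodes, with an arbitrary deterministic price for each graph, has
sample size of order $k/\theta^2+k^{3/2}/\theta$. For a family of candidate
graphs that contains the complete graph or is closed under edge deletion, the
second term is present exactly when some candidate is not chordal. On seven or
more nodes, the same order is necessary and sufficient for global optimizers of
the likelihood penalized by a nondecreasing function of the Frobenius norm of
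each off-diagonal block, even if that function is nonconvex and chosen from the
data. Both lower bounds come from an explicit formula for the second-order bias
of the maximized likelihood. This bias counts triangles when the nodes are
independent, and it depends on the unknown correlations when the graph has a
chordless cycle.
\end{abstract}

\noindent\textbf{Keywords}: Bartlett correction; Chordal graph; Graphical model
selection; Multi-attribute data; Sample complexity.

\section{Introduction}

The nodes of a network are often measured in many ways at once. A pathway is
described by the activities of all its genes, and a brain region by the
intensities of all its voxels. The number of attributes can then be a sizable
fraction of the number of subjects, even when the graph itself is small. For
such data it matters how fast the sample size required by a method grows with
the number of attributes.

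We work in the model of \citet{KLX}. The vector $X=(X_1^T,\ldots,X_p^T)^T$,
with $X_a\in\RR^k$, is centered Gaussian with precision matrix $\Omega^*$. Its
graph $G^*$ on $V=\{1,\ldots,p\}$ joins $a$ and $b$ when the block
$\Omega^*_{ab}$ is non-zero, or equivalently when $X_a$ and $X_b$ have non-zero
partial canonical correlation. Kolar, Liu and Xing estimate $G^*$ by penalizing
the likelihood with $\lambda\sum_{a,b}\norm{\Omega_{ab}}_F$, and they tune
$\lambda$ by an information criterion. Extending \citet{RWRY}, they prove
recovery under an irrepresentable condition. With their model-dependent
constants suppressed, the requirement is
$n\gtrsim k^2(s^2+\theta^{-2})\log(pk)$, where $s$ is the maximal degree and
$\theta$ is the smallest Frobenius norm of an edge. They ask whether this
requirement can be improved, as it can for the group Lasso \citep{LPGT}. We
study the dependence on $k$, both for their estimator and for the estimators
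obtained by changing its penalty.

Other penalties have since been proposed. \citet{T21,T25} studies sparse-group
and nonconvex penalties, and the Frobenius consistency theorem in the latter
paper again assumes $n\gg k^2$. For scalar nodes, \citet{FD} prove consistency
of an extended Bayesian information criterion over chordal graphs, and
\citet{JL} analyze likelihood-based selection through Kullback--Leibler
separation. In regression with many responses, the price per parameter decides
whether a criterion is consistent \citep{YWF}. These results concern particular
penalties. We are not aware of an earlier lower bound that separates the best
information criterion from the best graph estimator.

Our arguments are closest to work on the null distribution of likelihood
ratios. The Bartlett correction in fixed dimension is given by the general
expansion of \citet{Law}, and was studied for covariance selection by
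\citet{Por}. It has long been understood that chordal graphs admit exact
distribution theory, while other graphs call for approximations
\citep{Eri,Lau,DRS}. For statistics with a closed form, \citet{JY} and
\citet{HMZX} describe what happens in growing dimension. The maximized
likelihood of a non-chordal graph has no such closed form, and we need its
behavior when the number of parameters far exceeds $n$.

Our contributions are as follows, for fixed $p$, eigenvalues in $[1/4,4]$ and
small $\theta$. (i) We find the sample complexity of the best information
criterion over any family that contains the complete graph or is closed under
edge deletion. It has the optimal order $k/\theta^2$ if all candidates are
chordal, and order $k/\theta^2+k^{3/2}/\theta$ otherwise. (ii) For $p\ge7$, we
show that the latter order is also the exact limit for global minimizers under
penalties $\sum_{a<b}\phi(\norm{\Omega_{ab}}_F)$ with $\phi$ nondecreasing.
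(iii) We compute the leading Bartlett term of an arbitrary graph near models
with independent, identically distributed attributes, and use it to explain
both results.

\section{Methodology}

In this section, we fix the class of models and describe the procedures that
we compare.

\subsection{Preliminaries}

Let $\Gc$ be a family of at least two graphs on $V$, and let $\Gc_{\rm all}$ be
the family of all graphs on $V$. A graph is chordal if it has no chordless
cycle of length four or more. Let $\mathcal M(\Gc,k,\theta)$ be the set of
precision matrices $\Omega^*$ with eigenvalues in $[1/4,4]$, with $G^*\in\Gc$,
and with $\norm{\Omega^*_{ab}}_F\ge\theta$ for every edge $\{a,b\}$ of $G^*$.

We observe independent copies $x_1,\ldots,x_n$ of $X$. A procedure
\emph{succeeds} if it returns $G^*$ with probability at least $2/3$ for every
$\Omega^*\in\mathcal M(\Gc,k,\theta)$. It may use knowledge of $\Gc$ and
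$\theta$. The \emph{sample complexity} of a class of procedures is the least
$n$ at which some member of the class succeeds. For the class of all procedures
we denote it by $n_{\rm opt}(\Gc)$. The symbols $\asymp$ and $\gtrsim$ hide
positive factors that depend only on $p$.

\subsection{Penalized Likelihood Procedures}

Let $S=n^{-1}\sum_ix_ix_i^T$ and $\ell(\Omega)=\tr S\Omega-\log|\Omega|$. For a
graph $G=(V,E)$, let $\Sb_G$ be the space of symmetric $pk\times pk$ matrices
whose off-diagonal blocks vanish outside $E$, and put
\[
L_G=\inf\{\ell(\Omega):\Omega\in\Sb_G,\ \Omega\succ0\}.
\]
An \emph{information criterion} returns a solution of
\begin{equation}\label{eq:ic}
\min_{G\in\Gc}\ \{L_G+\pi(G)\},
\end{equation}
where $\pi:\Gc\to\RR$ is any function that does not depend on the data. It may
depend on $n$, $k$ and $\theta$, and on any feature of the graph. This class
contains the Akaike, Bayesian and extended Bayesian criteria, together with all
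their deterministic finite-sample corrections. We write $n_{\rm IC}(\Gc)$ for
its sample complexity.

A \emph{block penalty} returns the graph of a global solution of
\begin{equation}\label{eq:block}
\min_{\Omega\succ0}\ \Bigl\{\ell(\Omega)+\sum_{a<b}\phi(\norm{\Omega_{ab}}_F)\Bigr\},
\end{equation}
where $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing and $\phi(0)=0$. Here
$\phi$ may be nonconvex, discontinuous and chosen from the data. The group
versions of the Lasso, SCAD, log-sum and $\ell_0$ penalties are included,
however they are tuned. We write $n_{\rm BP}(\Gc)$ for the sample complexity.

Finally, $n_{\rm KLX}(\Gc)$ refers to the estimator of \citet{KLX}, which
minimizes $\ell(\Omega)+\lambda\sum_{a,b}\norm{\Omega_{ab}}_F$, with $\lambda>0$
chosen from the data in any way. In all three classes, ties may be broken by
any rule, and the absence of a minimizer counts as an error.

\section{Limits of Consistent Graph Identification}\label{sec:main}

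In this section, we state the main results. Each holds for all $k\ge1$ and all
$0<\theta\le\theta_0$, where $\theta_0>0$ depends only on $p$. The proofs are in
Appendix~\ref{app}. We begin with two benchmarks.

\begin{proposition}\label{prop:bench}
For every $\Gc$, we have $n_{\rm opt}(\Gc)\asymp k/\theta^2$. If $p\ge4$, then
$n_{\rm KLX}(\Gc_{\rm all})\gtrsim k^2/\theta^2$.
\end{proposition}

The first rate is the familiar one for testing a covariance matrix or
independence in Frobenius norm \citep{CM,RISW}, and we claim no novelty for it.
It is attained by regressing each pair of nodes on the rest and thresholding a
centered Wilks statistic. The second bound is proved on a model that satisfies
the irrepresentable condition of \citet{KLX}. So the power of $k$ in their
guarantee cannot be lowered for their estimator. Our main result locates the
best information criterion between these two benchmarks.

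\begin{theorem}\label{thm:ic}
Suppose that $\Gc$ contains the complete graph or is closed under edge
deletion. Then
\[
n_{\rm IC}(\Gc)\asymp
\begin{cases}
k/\theta^2&\text{if every graph in $\Gc$ is chordal},\\
k/\theta^2+k^{3/2}/\theta&\text{otherwise}.
\end{cases}
\]
\end{theorem}

In the second case the upper bound is attained by charging a little more than
$k^2/n$ per edge, and no finer accounting of the graph improves the order.
Invertible linear maps of the attributes within each node shift every $L_G$ by
the same amount. Standardizing or whitening the nodes therefore does not help.

\begin{theorem}\label{thm:block}
If $p\ge7$, then
$n_{\rm BP}(\Gc_{\rm all})\asymp k/\theta^2+k^{3/2}/\theta$.
\end{theorem}

The proof gives more. For fixed $\theta$ and $k\ll n\ll k^{3/2}$, it exhibits a
model with three edges on which, with probability tending to one, \emph{no}
function $\phi$ yields a solution of \eqref{eq:block} with the correct graph.
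Even an oracle that knows $G^*$ cannot design the penalty.

For fixed $\theta$, then, either class of penalties lowers the exponent of $k$
from at least $2$ to exactly $3/2$, while the optimal exponent is $1$. Adding
isolated nodes changes none of the comparisons in the lower bound proofs. Hence,
for the graphs of maximal degree at most $s$, where $s\ge2$, the lower bounds
hold for all $p\ge7$ with absolute constants. We do not track the dependence of
the upper bounds on $p$. The theorems also do not cover data-dependent prices
$\pi$, sums of the two kinds of penalty, entrywise penalties or local
minimizers. Theorem~\ref{thm:block} and the bound on $n_{\rm KLX}$ concern the
unstandardized matrix $S$, as used by \citet{KLX}.

\section{Interpreting the Barrier}\label{sec:bartlett}

In this section, we explain where the exponent $3/2$ comes from. Put
$\eps=(k/n)^{1/2}$ and $\eta=k^3/n^2=k\eps^4$. Consider sequences $(k,n,\theta)$
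with
\begin{equation}\label{eq:regime}
\eps\to0,\qquad \theta^2+\eps^2=o(\eta).
\end{equation}
These conditions imply $k\to\infty$ and $\theta k^{-1/2}=o(\eps^2)$. For fixed
$\theta$ they say that $k\ll n\ll k^{3/2}$.

Let $\Mb_G$ be the space of $p\times p$ matrices, not necessarily symmetric,
that are supported on the diagonal and the edges of $G$. For a positive definite
$\Theta\in\Mb_G$, put $\Uc=\Theta^{-1/2}\Mb_G\Theta^{-1/2}$. Let $(U_\alpha)$ be
an orthonormal basis of $\Uc$ for the inner product $\ip{A,B}=\tr A^TB$, and let
$Q$ be the orthogonal projection onto $\Uc$. Define
\[
T=\sum_{\alpha,\beta,\gamma}(\tr U_\alpha U_\beta U_\gamma)^2,\qquad
M=\sum_\alpha U_\alpha U_\alpha^T,\qquad
B_G(\Theta)=\frac T6-\frac12\norm{M-QM}_F^2.
\]
These are polynomial functions of $Q$, so they do not depend on the basis.

\begin{proposition}\label{prop:bartlett}
Fix a graph $G$ and a positive definite $\Theta\in\Mb_G$. Suppose that
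\eqref{eq:regime} holds and that $\Omega^*=\Theta'\otimes I_k$, where
$\Theta'-\Theta=O(\theta k^{-1/2})$ and $\Theta'$ need not lie in $\Mb_G$. Then
\[
\ell(\Theta\otimes I_k)-L_G=\frac{\dim\Sb_G}{n}+B_G(\Theta)\,\eta+o_P(\eta).
\]
\end{proposition}

Edges of strength $\theta$ are thus invisible next to the Bartlett term. Let
$A_G$ be the adjacency matrix of $G$ and $\tau(G)$ its number of triangles. If
$\Theta$ is diagonal, then $\Uc=\Mb_G$, the matrix $M$ is diagonal, and
$T=\tr(I+A_G)^3$. Therefore
\begin{equation}\label{eq:tri}
B_G(\Theta)=p/6+|E|+\tau(G)\qquad\text{for diagonal }\Theta.
\end{equation}
Three edges that form a triangle fit more noise than three edges that do not.
A penalty that treats each block separately cannot charge for the difference,
and this leads to Theorem~\ref{thm:block}.

An information criterion can charge for triangles. What it cannot charge for is
a chordless cycle, which behaves like a fraction of a triangle. Let $G$ be the
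cycle $1,2,3,4$. Suppose that, in $\Theta^{-1}$, nodes $1$ and $2$ have
correlation $\rho$ and all other correlations vanish. Up to rotation, $\Uc$ is
spanned by the matrices supported on $\{1,2\}^2$ or $\{3,4\}^2$, together with
$v_2e_3^T$, $v_1e_4^T$ and their transposes. Here $v_1,v_2$ are unit vectors in
the span of $e_1,e_2$ with inner product $\rho$. One finds $M\in\Uc$ and
$T=28+6\rho^2$, so that
\[
B_G(\Theta)=p/6+|E|+\rho^2.
\]
The correct price of the cycle depends on the unknown $\rho$. The next lemma
shows that every non-chordal graph has this defect.

\begin{lemma}\label{lem:cycle}
Let $1,\ldots,r+2$, with $r\ge2$, be a chordless cycle of $G$. Let $F$ be the
graph on $V$ with edges $\{j,j+1\}$, $1\le j<r$. Then $B_G$ is non-constant on
every nonempty open subset of the cone of positive definite matrices in $\Mb_F$.
\end{lemma}

{\small
\begin{thebibliography}{99}
\bibitem[Cai and Ma(2013)]{CM}
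T.~T. Cai and Z.~Ma. Optimal hypothesis testing for high dimensional covariance
matrices. \emph{Bernoulli}, 19:2359--2388, 2013.

\bibitem[Di~Caterina et~al.(2025)]{DRS}
C.~Di~Caterina, N.~Reid, and N.~Sartori. Directional tests in Gaussian graphical
models. \emph{Statist. Sinica}, 35, 2025.

\bibitem[Eriksen(1996)]{Eri}
P.~S. Eriksen. Tests in covariance selection models. \emph{Scand. J. Statist.},
23:275--284, 1996.

\bibitem[Foygel and Drton(2010)]{FD}
R.~Foygel and M.~Drton. Extended Bayesian information criteria for Gaussian
graphical models. In \emph{Adv. Neural Inf. Process. Syst.} 23, 2010.

\bibitem[He et~al.(2021)]{HMZX}
Y.~He, B.~Meng, Z.~Zeng, and G.~Xu. On the phase transition of Wilks'
phenomenon. \emph{Biometrika}, 108:741--748, 2021.

\bibitem[Jiang and Yang(2013)]{JY}
T.~Jiang and F.~Yang. Central limit theorems for classical likelihood ratio
tests for high-dimensional normal distributions. \emph{Ann. Statist.},
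41:2029--2074, 2013.

\bibitem[Jog and Loh(2015)]{JL}
V.~Jog and P.-L. Loh. On model misspecification and KL separation for Gaussian
graphical models. arXiv:1501.02320, 2015.

\bibitem[Kelmans(1981)]{Kel}
A.~K. Kelmans. On graphs with randomly deleted edges. \emph{Acta Math. Acad.
Sci. Hungar.}, 37:77--88, 1981.

\bibitem[Kolar et~al.(2012)]{KLX}
M.~Kolar, H.~Liu, and E.~P. Xing. Graph estimation from multi-attribute data.
arXiv:1210.7665, 2012.

\bibitem[Lauritzen(1996)]{Lau}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Lawley(1956)]{Law}
D.~N. Lawley. A general method for approximating to the distribution of
likelihood ratio criteria. \emph{Biometrika}, 43:295--303, 1956.

\bibitem[Lounici et~al.(2011)]{LPGT}
K.~Lounici, M.~Pontil, S.~van~de~Geer, and A.~B. Tsybakov. Oracle inequalities
and optimal inference under group sparsity. \emph{Ann. Statist.},
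39:2164--2204, 2011.

\bibitem[Porteous(1985)]{Por}
B.~T. Porteous. Improved likelihood ratio statistics for covariance selection
models. \emph{Biometrika}, 72:97--101, 1985.

\bibitem[Ramdas et~al.(2016)]{RISW}
A.~Ramdas, D.~Isenberg, A.~Singh, and L.~Wasserman. Minimax lower bounds for
linear independence testing. In \emph{IEEE Int. Symp. Inf. Theory}, 2016.

\bibitem[Ravikumar et~al.(2011)]{RWRY}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu. High-dimensional
covariance estimation by minimizing $\ell_1$-penalized log-determinant
divergence. \emph{Electron. J. Stat.}, 5:935--980, 2011.

\bibitem[Tugnait(2021)]{T21}
J.~K. Tugnait. Sparse-group lasso for graph learning from multi-attribute data.
\emph{IEEE Trans. Signal Process.}, 69:1771--1786, 2021.

\bibitem[Tugnait(2025)]{T25}
J.~K. Tugnait. Multi-attribute graph estimation with sparse-group non-convex
penalties. arXiv:2505.11984, 2025.

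\bibitem[Yanagihara et~al.(2015)]{YWF}
H.~Yanagihara, H.~Wakaki, and Y.~Fujikoshi. A consistency property of the AIC
for multivariate linear models when the dimension and the sample size are
large. \emph{Electron. J. Stat.}, 9:869--897, 2015.
\end{thebibliography}
}

\appendix

\section{Technical Proofs}\label{app}

We write $d=pk$, $\Sigma=(\Omega^*)^{-1}$, $\norm{\cdot}$ for the operator norm,
and
\[
\psi(A)=\tr A-\log|I+A|.
\]
Asymptotic statements refer to an arbitrary sequence of problems with $p$ fixed
and $\eps\to0$. In particular, $S\succ0$ almost surely from some point on.

\subsection{Auxiliary Results}

We first record a variational description of $L_G$. Given a reference matrix
$\Omega_0\succ0$, put
\[
W=\Omega_0^{1/2}S\Omega_0^{1/2}-I,\qquad
\Vc=\Omega_0^{-1/2}\Sb_G\Omega_0^{-1/2},\qquad
D_G=\ell(\Omega_0)-L_G.
\]
Let $\Pi$ be the orthogonal projection onto $\Vc$ and let $Y=\Pi W$.
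Substituting $\Omega=\Omega_0^{1/2}K\Omega_0^{1/2}$ gives
\[
D_G=\sup_{K\in\Vc,\ K\succ0}\{\tr(I+W)(I-K)+\log|K|\}.
\]
If $\Omega_0\in\Sb_G$, then $I\in\Vc$, and the choice $K=I-Z$ gives
\begin{equation}\label{eq:primal}
D_G\ge\ip{Y,Z}-\psi(-Z)\qquad\text{for }Z\in\Vc,\ Z\prec I.
\end{equation}
For any $\Omega_0$, if $A\succ-I$ and $\Pi A=Y$, then every feasible $K$
satisfies $\tr(I+W)K=\tr(I+A)K\ge d+\log|I+A|+\log|K|$. Hence
\begin{equation}\label{eq:dual}
D_G\le\tr(W-A)+\psi(A)\qquad\text{for }A\succ-I,\ \Pi A=Y.
\end{equation}

We call $n^{-1}\Xi^T\Xi-I$ a \emph{standard noise matrix} if $\Xi$ is an
$n\times d$ matrix of independent standard Gaussians. When $\Omega_0=\Omega^*$,
the matrix $W$ has this law.

\begin{lemma}\label{lem:noise}
Let $W$ be a standard noise matrix, let $\Pi$ be the orthogonal projection onto
a deterministic space $\Vc$ of symmetric matrices, and let $Y=\Pi W$.
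\begin{enumerate}
\item[(a)] For symmetric $A$, the variable $\ip{W,A}$ has mean zero and variance
$2\norm A_F^2/n$. In particular, $\EE\tr Y^2=2\dim\Vc/n$.
\item[(b)] $\EE\norm Y^q=O(\eps^q)$ for each fixed $q$, and $\EE\tr Y^3=O(\eta)$.
\item[(c)] Each of $\tr Y^2$, $\tr Y^3$, $\tr Y^4$ and $\norm{\Pi(Y^2)}_F^2$ is
within $O_P(\eps^2)$ of its mean, and $\psi(W)$ is within $O_P(\eps^2)$ of its
median.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the variance formula for a Gaussian quadratic form.

For a unit vector $v$, we have $v^TYv=\ip{W,\Pi(vv^T)}$ and
$\norm{\Pi(vv^T)}_F\le1$. By Bernstein's inequality,
$|v^TYv|\le C\{(x/n)^{1/2}+x/n\}$ with probability at least $1-2e^{-x}$. A union
bound over a $1/4$-net of size $9^d$ gives the same bound for $\norm Y$, with
$x$ replaced by $d+x$ inside the braces and a larger $C$. This proves the moment
bound. Next, let $(E_i)$ be an orthonormal basis of $\Vc$ and put
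$y_i=\ip{W,E_i}$. Then $\EE y_iy_jy_l=8n^{-2}\tr E_iE_jE_l$, so
\[
\EE\tr Y^3=8n^{-2}\sum_{i,j,l}(\tr E_iE_jE_l)^2.
\]
This only grows when $\Vc$ is enlarged. For the space of all symmetric matrices
with its standard basis, the sum has $O(d^3)$ non-zero terms, each at most one.
This proves (b).

For a smooth function $f$, the Gaussian Poincar\'e inequality applied to $\Xi$
gives
\[
\Var f(W)\le4n^{-1}\EE\bigl(\norm{I+W}\,\norm{\nabla f(W)}_F^2\bigr).
\]
The four polynomials in (c) have gradients of Frobenius norm at most
$4d^{1/2}(\norm Y+\norm Y^3)$. By (b), their variances are
$O(k\eps^2/n)=O(\eps^4)$. The same argument applies to $\tr h(W)$, where $h$ is
continuously differentiable, equals $x-\log(1+x)$ on $[-1/2,1/2]$, and satisfies
$|h'(x)|\le2|x|$. Finally, $\psi(W)=\tr h(W)$ with probability tending to one.
\end{proof}

The next lemma supplies all of our upper bounds.

\begin{lemma}\label{lem:center}
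Let $\Omega^*$ have eigenvalues in $[1/4,4]$, and let $\delta_G$ be its Frobenius
distance from $\Sb_G$. There is $c_1>0$, depending only on $p$, such that
\[
L_G+b_G-\ell(\Omega^*)\ge c_1\delta_G^2-O_P(\xi),
\]
and the left side is $O_P(\xi)$ when $\delta_G=0$, in each of the following
cases.
\begin{enumerate}
\item[(a)] $G$ is arbitrary, $b_G=\dim\Sb_G/n$ and $\xi=\eps^2+\eta$.
\item[(b)] $G$ is chordal, $b_G$ is a suitable number depending only on
$(G,k,n)$, and $\xi=\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Omega_0=\Omega^*$.

(a) We may assume $\norm Y\le1/4$. By Lemma~\ref{lem:noise}, both $\psi(Y)$ and
$\tr Y^2-\psi(-Y)$ equal
\[
\tfrac12\tr Y^2-\tfrac13\tr Y^3+O(\tr Y^4)=b_G+O_P(\xi).
\]
If $\delta_G=0$, then \eqref{eq:primal} with $Z=Y$ gives $D_G\ge b_G-O_P(\xi)$.

It remains to bound $D_G$ from above. Let $\Delta$ consist of the blocks of
$\Omega^*$ at the non-edges of $G$, so that $\norm\Delta_F=\delta_G$. Put
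$J=\Omega_0^{1/2}\Delta\Omega_0^{1/2}$. Then
\[
\Pi J=0,\qquad\tr J=\delta_G^2,\qquad\norm J_F\le4\delta_G,\qquad\norm J\le16p.
\]
Let $\gamma=1/(96p)$. The Hessian of $\psi$ is at most $4$ on
$\{\norm A\le1/2\}$. Also $\nabla\psi(Y)=Y-Y^2(I+Y)^{-1}$ and $\ip{Y,J}=0$.
Therefore
\[
\psi(Y+\gamma J)\le\psi(Y)+2\gamma\norm{Y^2}_F\norm J_F+2\gamma^2\norm J_F^2
\le\psi(Y)+\tr Y^4+48\gamma^2\delta_G^2.
\]
Since $I-\Sigma^{1/2}\Delta\Sigma^{1/2}\in\Vc$, we have
$\norm{I-\Pi I}_F\le4\delta_G$. Hence
$\tr(W-Y)=\ip{W,I-\Pi I}=\delta_G\,O_P(n^{-1/2})$. Now \eqref{eq:dual} with
$A=Y+\gamma J$ gives
\[
D_G\le b_G-\tfrac\gamma2\delta_G^2+\delta_G\,O_P(n^{-1/2})+O_P(\xi)
\le b_G-\tfrac\gamma4\delta_G^2+O_P(\xi).
\]

(b) Write $\sum^\pm_C$ for the sum over the maximal cliques of $G$ minus the sum
over its separators, counted with multiplicity. Write $[\cdot]^0$ for padding
with zeros. For $\Gamma\succ0$, the minimizer of $\tr\Gamma\Omega-\log|\Omega|$
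over positive definite $\Omega\in\Sb_G$ is $\sum^\pm_C[\Gamma_{CC}^{-1}]^0$, and
its log-determinant is $-\sum^\pm_C\log|\Gamma_{CC}|$
\citep[Section~5.3]{Lau}. Let $\Omega_G$ be the minimizer for $\Gamma=\Sigma$,
and put $W_C=\Sigma_{CC}^{-1/2}S_{CC}\Sigma_{CC}^{-1/2}-I$. Applying the formula
to $S$ and to $\Sigma$ gives
\[
L_G=\ell(\Omega_G)-\textstyle\sum^\pm_C\psi(W_C).
\]
Each $W_C$ is a standard noise matrix of order $k|C|$, whatever $\Sigma$ is. Let
$b_G$ be the signed sum of the medians of the $\psi(W_C)$, and put
$K=\Sigma^{1/2}\Omega_G\Sigma^{1/2}-I$. Then
\[
L_G+b_G-\ell(\Omega^*)=\psi(K)+\ip{W,K}+O_P(\eps^2).
\]
If $\delta_G=0$, then $K=0$. In general $\norm K_F\ge\delta_G/4$. There are at
most $p$ maximal cliques, so $-I\prec K\preceq16pI$ and hence
$\psi(K)\gtrsim\norm K_F^2$. Since $\ip{W,K}=\norm K_F\,O_P(n^{-1/2})$, the claim
follows.
\end{proof}

The last auxiliary result is the usual second moment argument, as in \citet{CM}.

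\begin{lemma}\label{lem:minimax}
If $\theta\le1/(4p)$ and $n\le k/(20p^2\theta^2)$, then no procedure succeeds.
\end{lemma}

\begin{proof}
Fix $G\in\Gc$ and draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$. The matrix
$I+\theta A_G\otimes vv^T$ has graph $G$ and lies in $\mathcal M(\Gc,k,\theta)$.
Let $P_G$ be the resulting mixture law of the sample, and let $P_0$ be the law
under $\Omega^*=I$. Let $v'$ be an independent copy of $v$, and let $\mu$ run
over the eigenvalues of $\theta A_G$, so that $|\mu|\le1/4$. A Gaussian integral
gives
\[
1+\chi^2(P_G\|P_0)
=\EE\prod_\mu\Bigl(1-\frac{\mu^2(v^Tv')^2}{(1+\mu)^2}\Bigr)^{-n/2}
\le\EE e^{np^2\theta^2(v^Tv')^2}
\le\Bigl(1-\frac{2np^2\theta^2}{k}\Bigr)^{-1/2}.
\]
So each $P_G$ is within total variation distance $1/8$ of $P_0$. Success would
require two of them to be at distance at least $1/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bartlett}}

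Take $\Omega_0=\Theta\otimes I_k$, so that $I\in\Vc$. We regard a $d\times d$
matrix $A$ as a $k\times k$ array of $p\times p$ cells $A^{ij}$, indexed by pairs
of attributes. Then $\Vc$ consists of the symmetric matrices with all cells in
$\Uc$. As $\Uc$ is closed under transposition, $\Pi$ applies $Q$ to each cell.
Every linear map on $p\times p$ matrices is a finite sum of two-sided
multiplications. Hence $\norm{\Pi A}\le C\norm A$, with $C$ independent of $k$.

We first expand $D_G$. Put $P=\Pi(Y^2)$ and $N=Y^2-P$. Both have operator norm
$O(\norm Y^2)$. Use \eqref{eq:primal} with $Z=Y-P$, and \eqref{eq:dual} with
$A=Y+N$, for which $\tr(W-A)=0$. For small $\norm Y$, the power series of $\psi$
gives
\begin{align*}
D_G&\ge\tfrac12\tr Y^2-\tfrac13\tr Y^3-\tfrac14\tr Y^4+\tfrac12\norm P_F^2-O(k\norm Y^5),\\
D_G&\le\tfrac12\tr Y^2-\tfrac13\tr Y^3+\tfrac14\tr Y^4-\tfrac12\norm N_F^2+O(k\norm Y^5).
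\end{align*}
Since $\norm P_F^2+\norm N_F^2=\tr Y^4$, the two bounds agree, and
\begin{equation}\label{eq:expand}
D_G=\tfrac12\tr Y^2-\tfrac13\tr Y^3-\tfrac14\tr Y^4
+\tfrac12\norm{\Pi(Y^2)}_F^2+O(k\norm Y^5).
\end{equation}

Next, we replace $W$ by the standard noise matrix
$W_0=\Sigma^{-1/2}S\Sigma^{-1/2}-I$. We have $I+W=R(I+W_0)R^T$, where
$R=\Omega_0^{1/2}\Sigma^{1/2}$ satisfies $\norm{R-I}=O(\theta k^{-1/2})$. Thus
\begin{equation}\label{eq:couple}
W=W_0+E_1+E_2,\qquad\norm{E_1}=O(\theta k^{-1/2}),\qquad
\norm{E_2}=O_P(\eps\theta k^{-1/2}),
\end{equation}
where $E_1=RR^T-I$ is deterministic. Under \eqref{eq:regime}, these two norms
are $o(\eps^2)$ and $o_P(\eps^3)$. So the remainder in \eqref{eq:expand} is
$O_P(k\eps^5)=o_P(\eta)$, and replacing $W$ by $W_0$ changes the cubic and
quartic terms by $o_P(k\eps^4)$. The quadratic term changes by
\[
\ip{W_0,\Pi E_1}+\ip{\Pi W_0,E_2}+\tfrac12\norm{\Pi(E_1+E_2)}_F^2
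=O_P(\theta n^{-1/2})+o_P(k\eps^4)=o_P(\eta).
\]
We may therefore take $Y=\Pi W_0$. By Lemma~\ref{lem:noise}(c) and
$\eps^2=o(\eta)$, it remains to compute the means of the four terms in
\eqref{eq:expand}. The first is $\dim\Sb_G/n$.

The cells of $W_0$ are $n^{-1}\sum_tz_{ti}z_{tj}^T-1\{i=j\}I$, with independent
standard Gaussian vectors $z_{ti}\in\RR^p$. For $i\ne j$, we have
\[
Y^{ij}=\sum_\alpha y^{ij}_\alpha U_\alpha,\qquad
y^{ij}_\alpha=n^{-1}\sum_tz_{ti}^TU_\alpha z_{tj},\qquad
\EE y^{ij}_\alpha y^{ij}_\beta=n^{-1}1\{\alpha=\beta\}.
\]
For distinct $i,j,l$, we have
$\EE y^{ij}_\alpha y^{jl}_\beta y^{li}_\gamma=n^{-2}\tr U_\alpha U_\beta U_\gamma$.
Each of the $O(k^2)$ other triples $(i,j,l)$ contributes $O(n^{-2})$ to
$\EE\tr Y^3$. Hence
\[
\EE\tr Y^3=T\eta+o(\eta).
\]

The two quartic terms have the form
\[
\sum_{i,j,l,h}\ip{Q'(Y^{il}Y^{lj}),\,Y^{ih}Y^{hj}},
\]
where $Q'$ is the identity for $\tr Y^4$, and $Q'=Q$ for $\norm{\Pi(Y^2)}_F^2$.
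The mean of a product of four centered averages is the sum over the three
pairings of products of covariances, plus $O(n^{-3})$. The errors total
$O(k^4/n^3)=o(\eta)$. Two cells are uncorrelated unless they have the same
unordered pair of indices. So the first pairing forces $i=j$, the second forces
$l=h$, and the third leaves at most two distinct indices. Using
$\EE Y^{il}Y^{li}=M/n$ for $i\ne l$, the mean is
\[
\Bigl(\norm{Q'M}_F^2+\sum_{\alpha,\beta}\norm{Q'(U_\alpha U_\beta)}_F^2\Bigr)\eta+o(\eta).
\]
The transposes $U_\alpha^T$ also form an orthonormal basis of $\Uc$. The double
sum therefore equals $\norm M_F^2$ when $Q'$ is the identity, and $T$ when
$Q'=Q$. The coefficient of $\eta$ in \eqref{eq:expand} is thus
\[
-\tfrac13T-\tfrac12\norm M_F^2+\tfrac12(\norm{QM}_F^2+T)=B_G(\Theta).\qed
\]

\subsection{Proof of Lemma~\ref{lem:cycle}}

The function $B_G$ is real analytic on the convex cone in question. It suffices
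to show that it is not constant on the whole cone. We do this by making the
nodes $1,\ldots,r$ almost perfectly correlated.

If $\Theta^{-1}$ is the Gram matrix of $v_1,\ldots,v_p\in\RR^p$, then $\Uc$ is
conjugate, by an orthogonal matrix, to the span of the matrices $v_av_b^T$ with
$a=b$ or $\{a,b\}\in E$. Such a conjugation does not change
$T/6-\norm{M-QM}_F^2/2$. For $\zeta>0$, take
\[
v_j=\sum_{i\le j}\zeta^{i-1}e_i\quad(j\le r),\qquad v_a=e_a\quad(a>r).
\]
On the first $r$ nodes, the Gram matrix is the covariance of a random walk. So
its inverse $\Theta_\zeta$ lies in $\Mb_F$. We find the limit of the span as
$\zeta\to0$.

The graph $G$ induces a path on $\{1,\ldots,r\}$. The corresponding part of the
span has the basis $e_1e_1^T$ and $v_je_{j+1}^T$, $e_{j+1}v_j^T$,
$e_{j+1}e_{j+1}^T$ for $j<r$. Since $v_j\to e_1$, this basis converges to the
standard basis for the star with center $1$.

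For $a>r$, let $N_a=\{j_1<\cdots<j_q\}$ be the set of neighbors of $a$ in
$\{1,\ldots,r\}$. The span of $\{v_j:j\in N_a\}$ has the basis $v_{j_1}$ and
$\zeta^{-j_i}(v_{j_{i+1}}-v_{j_i})$ for $i<q$. This basis converges to
$\{e_j:j\in N_a'\}$, where
\[
N_a'=\{1\}\cup\{j+1:j\in N_a,\ j<\max N_a\},
\]
and $N'_a$ is empty if $N_a$ is. The span therefore converges to $\Mb_{G'}$.
Here $G'$ is the star on $\{1,\ldots,r\}$, agrees with $G$ on the other nodes,
and joins each $a>r$ to $N_a'$. It has as many edges as $G$. For $r=2$, this is
the graph operation of \citet{Kel}.

We compare triangles according to how many of their nodes lie in
$\{1,\ldots,r\}$. Neither graph has a triangle with three such nodes, and the
triangles with none are the same. A node $a>r$ with $N_a\ne\emptyset$ lies in at
most $|N_a|-1$ triangles with two such nodes in $G$, and in exactly $|N_a|-1$ in
$G'$. An edge $\{a,b\}$ with $a,b>r$ lies in $|N_a\cap N_b|$ triangles with one
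such node in $G$, and in $|N'_a\cap N'_b|$ in $G'$. If $N_a\cap N_b$ is nonempty,
then $N'_a\cap N'_b$ contains $1$, and it contains $j+1$ for every non-maximal
$j\in N_a\cap N_b$. So this count does not decrease. For the edge $\{r+1,r+2\}$
it rises from zero to one, because $N_{r+1}=\{r\}$ and $N_{r+2}=\{1\}$.

Hence $\tau(G')\ge\tau(G)+1$. By continuity in $Q$ and \eqref{eq:tri},
\[
\lim_{\zeta\to0}B_G(\Theta_\zeta)=B_{G'}(I)\ge B_G(I)+1.\qed
\]

\subsection{Proof of Theorem~\ref{thm:ic}}\label{app:ic}

We start with the upper bounds. Use case (b) of Lemma~\ref{lem:center} if all
graphs in $\Gc$ are chordal, and case (a) otherwise. Set
\[
\pi(G)=b_G+c_1\theta^2|E|/p^2.
\]
It suffices to prove that the error probability tends to zero along every
sequence with $\theta\le1$ on which the ratio of $n$ to the claimed rate tends
to infinity. On such a sequence, $\eps\to0$ and $\xi=o(\theta^2)$. Subtract
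$\ell(\Omega^*)$ from the criterion. Its value at $G^*$ is at most
$c_1\theta^2/2+o_P(\theta^2)$. If $G$ misses an edge of $G^*$, then
$\delta_G\ge\theta$, and the value at $G$ is at least
$c_1\theta^2-o_P(\theta^2)$. If $G$ strictly contains $G^*$, its value exceeds
that of $G^*$ by at least $c_1\theta^2/p^2-o_P(\theta^2)$. So $G^*$ is the unique
minimizer with probability tending to one.

The lower bound of order $k/\theta^2$ is Lemma~\ref{lem:minimax}. Now let $\Gc$
contain a non-chordal graph $G$, and suppose that the claimed lower bound fails
for every choice of constants. Then some criterion succeeds at each point of a
sequence with $\theta\to0$ and $n=o(k/\theta^2+k^{3/2}/\theta)$.
Lemma~\ref{lem:minimax} gives $n\gtrsim k/\theta^2$, that is,
$\eps^2=O(\theta^2)$. It follows that $n=o(k^{3/2}/\theta)$, that is,
$\theta^2=o(\eta)$. So \eqref{eq:regime} holds.

After relabeling the nodes, let $F$ be as in Lemma~\ref{lem:cycle}. The family
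$\Gc$ contains a chordal graph $H\supseteq F$, namely the complete graph or $F$
itself. By Lemma~\ref{lem:cycle}, there are fixed matrices $\Theta^+$ and
$\Theta^-$, with graph exactly $F$ and eigenvalues in $(1/2,2)$, such that
\[
B_G(\Theta^+)>B_G(\Theta^-).
\]
Apply both Proposition~\ref{prop:bartlett} and Lemma~\ref{lem:center}(b) to $H$,
with $\Omega^*=\Theta^\pm\otimes I_k$. This gives
$\dim\Sb_H/n+B_H(\Theta^\pm)\eta=b_H+o(\eta)$. Hence $B_H(\Theta^+)$ and
$B_H(\Theta^-)$ have a common value $B_H$.

Consider the two models
\[
\Omega^+=\{\Theta^++\theta k^{-1/2}(A_H-A_F)\}\otimes I_k,\qquad
\Omega^-=\{\Theta^-+\theta k^{-1/2}(A_G-A_F)\}\otimes I_k.
\]
Their graphs are $H$ and $G$, and both eventually lie in
$\mathcal M(\Gc,k,\theta)$. By Proposition~\ref{prop:bartlett}, under
$\Omega^\pm$ we have
\[
L_H-L_G=\frac{\dim\Sb_G-\dim\Sb_H}{n}+\{B_G(\Theta^\pm)-B_H\}\eta+o_P(\eta).
\]
Success requires $L_H-L_G\le\pi(G)-\pi(H)$ with probability at least $2/3$ under
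$\Omega^+$. It requires the reverse inequality with probability at least $2/3$
under $\Omega^-$. As $\pi$ is deterministic, this forces
$B_G(\Theta^+)\le B_G(\Theta^-)$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

For the upper bound, take $\phi(t)=(k^2/n+c_1\theta^2/p^2)1\{t>0\}$. When
$S\succ0$, problem \eqref{eq:block} has a solution, and the graph of every
solution minimizes the criterion of \S\ref{app:ic} in case (a).

For the lower bound, the argument of \S\ref{app:ic} again reduces us to a
sequence that satisfies \eqref{eq:regime}. Let $G^*$ have the edges $\{3,4\}$,
$\{5,6\}$ and $\{6,7\}$, and put
\begin{equation}\label{eq:model}
\Omega^*=(\Theta+\theta k^{-1/2}A_{G^*})\otimes I_k,\qquad
\Theta=\diag(\tfrac13,\tfrac13,3,3,1,\ldots,1).
\end{equation}
This matrix eventually lies in $\mathcal M(\Gc_{\rm all},k,\theta)$. The groups
$\{1,2\}$, $\{3,4\}$ and $\{5,6,7\}$ have limiting variances $\sigma=3$, $1/3$
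and $1$. The first two groups will force $\phi$ to act as a flat price per edge.
At that price, the third group will prefer a triangle.

We first collect estimates that do not involve $\phi$. Put
$u=kn^{-1/2}=k^{1/2}\eps$. Let $C$ be a subset of one group, and let $a,b\in C$
be distinct. By \eqref{eq:couple}, both $\sigma^{-1}S_{CC}-I$ and
$I-\sigma S_{CC}^{-1}$ are within $o_P(\eps)$ of $(W_0)_{CC}$ in operator norm,
and so within $o_P(u)$ in Frobenius norm. Lemma~\ref{lem:noise} gives
$\norm{(W_0)_{ab}}_F^2=u^2+O_P(\eps^2)$. Since $k\to\infty$,
\begin{equation}\label{eq:norms}
\norm{S_{ab}}_F=\sigma u\{1+o_P(1)\},\qquad
\norm{(S_{CC}^{-1})_{ab}}_F=\sigma^{-1}u\{1+o_P(1)\}.
\end{equation}
Let $\Lambda_C$ be the decrease in $L_G$ on passing from the empty graph to the
graph whose edges are the pairs in $C$. Proposition~\ref{prop:bartlett} and
\eqref{eq:tri} give
\begin{equation}\label{eq:gains}
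\Lambda_{ab}=u^2+\eta+o_P(\eta),\qquad\Lambda_{567}=3u^2+4\eta+o_P(\eta).
\end{equation}

Consider the problem on the two nodes $a,b$ alone. Let $g_{ab}(t)$ be the
minimum of $\ell$ under $\Omega_{ab}=0$, minus its minimum under
$\norm{\Omega_{ab}}_F\le t$. This function is concave and nondecreasing, and it
vanishes at zero. It equals $\Lambda_{ab}$ for
$t\ge t_{ab}=\norm{(S_{CC}^{-1})_{ab}}_F$, where $C=\{a,b\}$. The gradient of the
convex function $\ell$ at $\diag(S_{aa}^{-1},S_{bb}^{-1})$ is the off-diagonal
part of $S_{CC}$. Therefore
\[
\Lambda_{ab}\min(1,t/t_{ab})\le g_{ab}(t)\le\min(\Lambda_{ab},2\norm{S_{ab}}_F\,t).
\]
By \eqref{eq:norms} and \eqref{eq:gains}, with probability tending to one we
have $\Lambda_{12}\ge u^2$ and, for all $t\ge0$,
\begin{gather*}
g_{12}(t)\ge\min(\Lambda_{12},2.5ut),\qquad g_{34}(t)\le\min(\Lambda_{34},0.7ut),\\
g_{56}(t)\le\min(\Lambda_{56},2.5ut),\qquad g_{67}(t)\le\min(\Lambda_{67},2.5ut).
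\end{gather*}

Now suppose that, for some $\phi$, a solution $\hat\Omega$ of \eqref{eq:block}
has graph $G^*$. The objective is additive over block diagonal matrices. So the
restriction of $\hat\Omega$ to each group solves \eqref{eq:block} for that group
alone.

On $\{1,2\}$ no edge is selected. As $\phi$ is nondecreasing, this gives
\begin{equation}\label{eq:philow}
\phi(t)\ge g_{12}(t)\ge\min(\Lambda_{12},2.5ut)\qquad\text{for all }t\ge0.
\end{equation}

On $\{3,4\}$ we have $t=\norm{\hat\Omega_{34}}_F>0$ and
$\phi(t)\le g_{34}(t)\le\min(\Lambda_{34},0.7ut)$. Together with
\eqref{eq:philow}, this forces $0.7ut\ge\Lambda_{12}\ge u^2$. So $t>1.4u$, and
\begin{equation}\label{eq:phiup}
\phi(1.4u)\le\Lambda_{34}.
\end{equation}

On $C=\{5,6,7\}$, let $L^0$ be the minimum of $\ell$ with no edges. For a matrix
with $\Omega_{57}=0$, the likelihood factors into the marginal law of $X_6$ and
the conditional laws of $X_5$ and of $X_7$ given $X_6$. The law of $X_5$ given
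$X_6$ depends only on $(\Omega_{55},\Omega_{56})$, exactly as in the two-node
problem, where these parameters vary independently of the marginal law of $X_6$.
The same holds for $X_7$. By \eqref{eq:philow}, the objective at $\hat\Omega_{CC}$
is therefore at least
\[
L^0-\sum_{ab\in\{56,67\}}\sup_{t\ge0}\{g_{ab}(t)-\phi(t)\}
\ge L^0-|\Lambda_{56}-\Lambda_{12}|-|\Lambda_{67}-\Lambda_{12}|
=L^0-o_P(\eta).
\]
By \eqref{eq:norms}, the three off-diagonal blocks of $S_{CC}^{-1}$ have norms
below $1.4u$ with probability tending to one. By \eqref{eq:phiup} and
\eqref{eq:gains}, the objective at $S_{CC}^{-1}$ is then at most
\[
L^0-\Lambda_{567}+3\Lambda_{34}=L^0-\eta+o_P(\eta).
\]
This contradicts the optimality of $\hat\Omega_{CC}$. The contradiction holds on
an event that does not depend on $\phi$ and has probability tending to one.\qed

\subsection{Proof of Proposition~\ref{prop:bench}}

The lower bound on $n_{\rm opt}$ is Lemma~\ref{lem:minimax}. For the upper bound,
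let $H$ be the complete graph, and let $H_{ab}$ be $H$ without the edge
$\{a,b\}$. Both are chordal. Report the edge $\{a,b\}$ when
\[
L_{H_{ab}}+b_{H_{ab}}-L_H-b_H>c_1\theta^2/2,
\]
with the centerings of Lemma~\ref{lem:center}(b). That lemma places no
restriction on $G^*$. So all decisions are correct with probability tending to
one whenever $\theta\le1$ and $\eps^2=o(\theta^2)$.

Suppose that the bound on $n_{\rm KLX}$ fails. Then the estimator succeeds along
a sequence with $\theta\to0$ and $n=o(k^2/\theta^2)$, that is,
$\theta k^{-1/2}=o(\eps)$. Lemma~\ref{lem:minimax} gives $\eps=O(\theta)$, so
$\eps\to0$ and $k\to\infty$. Use the model \eqref{eq:model} with $\{3,4\}$ as the
only edge. Its connected components are cliques, so the matrix whose norm is
bounded in the irrepresentable condition of \citet{KLX} is zero. The derivation
of \eqref{eq:norms} from \eqref{eq:couple} still applies. It gives
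$\norm{S_{12}}_F>\norm{S_{34}}_F$ with probability tending to one.

By Lemma~3 of \citet{KLX}, their estimate is block diagonal for a partition of
$V$ exactly when $\norm{S_{ab}}_F\le\lambda$ for all $a,b$ in different parts.
Recovery of $G^*$ thus requires $\norm{S_{12}}_F\le\lambda<\norm{S_{34}}_F$, a
contradiction.\qed

\end{document}
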